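# On Order-Preserving Matrix Medians and Related Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Our goal is to determine how well the median and other scalar filters can be extended to positive definite matrices if the extension has to preserve the Loewner order. We compare an extension with the scalar filter only on inputs which are multiples of one matrix, and we assume neither continuity nor equivariance. For the median of an odd number $M$ of $n\times n$ matrices, we prove that the smallest worst-case error factor is exactly $(M+1)/2$ for every $n\ge2$. For any nondecreasing homogeneous scalar filter, we show that the best factor valid in all dimensions, if finite, is attained by a possibly infinite electrical network. This gives a Loewner theorem in several variables which assumes no functional calculus. For stack filters and $n\ge 2^M$, the best factor equals the monotone form of the adversary bound from quantum query complexity. We deduce that the least bias of an order-preserving filter under $j<M/2$ outliers is $(M+1)/(M+1-2j)$ if $n\ge2\binom Mj$. Finally, for every $n\ge2$, the S-divergence mean has asymptotically the least bias among order-preserving, congruence equivariant filters.

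## 1 Introduction

The one-dimensional median resists outliers, and it is monotone: increasing the data never decreases the result. Monotonicity is what connects median filters with morphology and with comparison principles for PDEs. For matrices, Welk et al. [27] defined medians by minimizing a sum of distances. Setzer, Steidl and Teuber [24] developed algorithms for these medians and compared the nuclear, Frobenius and spectral norms on the positive semi-definite matrices from which structure tensors are built. Such matrices carry a natural order, the Loewner order. It is therefore natural to ask whether some norm, or some entirely different construction, gives a monotone matrix median, and if not, how close one can come.

Several partial answers are known. Incomparable matrices have no supremum by Kadison's theorem [11], and matrix morphology works with substitutes [6]. The Riemannian mean is monotone [14], as are its generalizations in [20], whereas the Riemannian median is not [18]. Monotone matrix functions were characterized in [15, 13] and, for several variables, in [1, 19, 21]. These characterizations start from a functional calculus, or from compatibility with congruences or direct sums. Order isomorphisms in one variable are treated without such assumptions in [17]. None of these results bounds how well an arbitrary monotone map can approximate a median.

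In this paper, we use only a weak consistency requirement. On inputs $t_1Q,\dots,t_MQ$, the output should lie within a factor $b$ of $\varphi(t)Q$, where $\varphi$ is the scalar filter. Every norm median of an odd number of matrices satisfies this with $b=1$. For monotone maps of $n\times n$ matrices we prove the following.

- For the $k$-th largest of $M$ values, the least factor is $\sqrt{k(M+1-k)}$ for every $n\ge2$ (Theorem 4.3). Thus a monotone median in a $3\times3$ window must lose a factor 5, even for $2\times2$ matrices.
- For every nondecreasing homogeneous $\varphi$, the least factor valid for all $n$, if finite, is attained by a network filter (Theorem 3.3).
- For every stack filter, the least factor is the value of a semi-definite program once $n\ge2^M$. This program is the monotone version of the one that characterizes quantum query complexity (Theorem 4.1).
- We obtain matrix counterparts of Huber's theorem [10] on the minimax bias of the median. They are exact in sufficiently large dimension (Theorem 4.5), and asymptotically exact for congruence equivariant filters in every dimension $n\ge2$ (Theorem 4.6).

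The filters attaining these bounds come from known constructions [3, 4, 7, 22, 26]. Our contribution is their optimality. The proof averages over the triangular group, as in the Hunt–Stein theorem [5], and then differentiates at diagonal matrices, as in [15, 1]. The main point is that triangular equivariance, which can be had at no cost, is enough for the second step.

Section 2 fixes the setting and recalls two constructions. General filters are treated in Section 3. Section 4 deals with stack filters, medians and outliers, and Section 5 contains conclusions. Two longer calculations are deferred to the appendix.

## 2 Monotone Filters and Networks

Let $\mathbb P_n$ be the cone of positive definite matrices in $\mathrm{Sym}_n(\mathbb R)$, and write $A\preceq B$ if $B-A$ is positive semi-definite. A *filter* is any map $T:\mathbb P_n^M\to\mathbb P_n$. It is *monotone* if $P_i\preceq P_i'$ for all $i$ implies $T(P)\preceq T(P')$. It is *congruence equivariant* if
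$$T(gP_1g^{\mathrm T},\dots,gP_Mg^{\mathrm T})=g\,T(P)\,g^{\mathrm T}\tag{1}$$
for all invertible $g$.

Put $\mathbb R_+:=(0,\infty)$. For $t\in\mathbb R_+^M$ we write $tQ:=(t_1Q,\dots,t_MQ)$ and denote the $k$-th largest entry of $t$ by $t_{(k)}$. A *scalar filter* is a function $\mathbb R_+^M\to\mathbb R_+$ which is nondecreasing in each variable and homogeneous of degree one.

To cover outliers later on, we allow different scalar filters $\varphi$ and $\psi$ as lower and upper bounds. A filter $T$ is *$b$-admissible* for $(\varphi,\psi)$ if it is monotone and
$$b^{-1}\varphi(t)\,Q\preceq T(tQ)\preceq b\,\psi(t)\,Q\qquad\text{for all }t\in\mathbb R_+^M,\ Q\in\mathbb P_n.\tag{2}$$
The *distortion* $b_n(\varphi,\psi)\in(0,\infty]$ is the infimum of all $b$ for which such a filter exists. We set $b_n(\varphi):=b_n(\varphi,\varphi)$.

Let $H=H_1\oplus\dots\oplus H_M$ be a real Hilbert space, and let
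$$\langle v,w\rangle_t:=\sum_{i=1}^M t_i\langle v_i,w_i\rangle,\qquad \|v\|_t^2:=\langle v,v\rangle_t .$$
A closed affine subspace $\mathcal A=v^0+\mathcal L$ of $H$ with $0\notin\mathcal A$ defines the *network function*
$$m(t):=\min_{v\in\mathcal A}\|v\|_t^2 .$$
For finite-dimensional $H$, this is the effective conductance of a network built from conductances $t_i$ and ideal transformers. Such functions are known as Bessmertnyĭ functions, see [12]. The associated *network filter* $N$ is a shorted operator in the sense of [4]. It is given for $\xi\in\mathbb R^n$ by
$$\xi^{\mathrm T}N(P)\xi:=\min\Big\{\sum_{i=1}^M\sum_{a,c=1}^n(P_i)_{ac}\langle w_i^a,w_i^c\rangle:\ w^a\in\xi_av^0+\mathcal L,\ a=1,\dots,n\Big\}.\tag{3}$$

**Proposition 2.1.** *For every $n$, formula (3) defines a monotone, congruence equivariant filter with $N(tQ)=m(t)Q$.*

**Proof:** The objective in (3) is the square of an equivalent Hilbert norm on $H^n$. Its minimum is the squared norm of the class of $(\xi_av^0)_a$ in $H^n/\mathcal L^n$. This class depends linearly and injectively on $\xi$, so $N(P)\in\mathbb P_n$. The objective increases with each $P_i$, which gives monotonicity. The substitution $w\mapsto g^{\mathrm T}w$ gives (1). For $P=tI$ the problem separates in $a$, so that $N(tI)=m(t)I$. Now apply (1) with $g=Q^{1/2}$. □

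The second construction is due to Anderson, Morley and Trapp [3] and rests on an identity of Marcus and Lopes [16]. Let $A:B:=(A^{-1}+B^{-1})^{-1}$, and let $P_{-i}$ be the tuple $P$ without its $i$-th entry. Define
$$R_1(P):=\sum_iP_i,\qquad R_k(P):=\frac1k\sum_i\big(P_i:R_{k-1}(P_{-i})\big),\quad 2\le k\le M.$$
By $e_k$ we denote the $k$-th elementary symmetric polynomial.

**Proposition 2.2.** *The filter $R_k$ is monotone and congruence equivariant, and $R_k(tQ)=\rho_k(t)Q$ with $\rho_k:=e_k/e_{k-1}$. For $0\le p\le k-1$ and $0\le q\le M-k$ we have*
$$\frac{M+1-k-q}{k}\;t_{(M-q)}\le\rho_k(t)\le\frac{M+1-k}{k-p}\;t_{(p+1)}.\tag{4}$$

**Proof:** Sums and parallel sums are monotone and equivariant. The formula for $\rho_k$ follows by induction from
$$t_i:\rho_{k-1}(t_{-i})=\frac{t_i\,e_{k-1}(t_{-i})}{e_{k-1}(t)},\qquad\sum_it_i\,e_{k-1}(t_{-i})=k\,e_k(t).$$
In particular, $\rho_k$ is nondecreasing. For the upper bound, let the $p$ largest entries tend to $\infty$ and raise the others to $t_{(p+1)}$. The limit is $t_{(p+1)}\binom{M-p}{k-p}/\binom{M-p}{k-p-1}$. For the lower bound, let the $q$ smallest entries tend to $0$ and lower the others to $t_{(M-q)}$. The limit is $t_{(M-q)}\binom{M-q}{k}/\binom{M-q}{k-1}$. □

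## 3 Monotone Extension of General Filters

### 3.1 Reduction to Triangular Equivariance

For $s\in\mathbb R^M$, write $e^sP:=(e^{s_1}P_1,\dots,e^{s_M}P_M)$. We call a monotone filter $T$ *regular* if

- (1) holds for all invertible upper triangular $g$, and
- $s\mapsto T(e^sP)$ is smooth, and its first derivatives at $s=0$ are continuous in $P$.

The first property implies that $T$ is homogeneous of degree one. Hence $e^{-r}P_i\preceq P_i'\preceq e^rP_i$ for all $i$ gives $e^{-r}T(P)\preceq T(P')\preceq e^rT(P)$. A monotone filter with the first property is therefore locally Lipschitz.

**Lemma 3.1.** *If $b>b_n(\varphi,\psi)$, then there is a regular $b$-admissible filter.*

**Proof:** Choose $b_0<b$ such that the set $\mathcal K$ of $b_0$-admissible filters is nonempty. If $\alpha I\preceq P_i\preceq\beta I$ for all $i$, then every $T\in\mathcal K$ satisfies
$$b_0^{-1}\alpha\,\varphi(1,\dots,1)I\preceq T(P)\preceq b_0\,\beta\,\psi(1,\dots,1)I .$$
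Monotonicity and (2) are closed convex conditions. By Tychonoff's theorem, $\mathcal K$ is a compact convex set in the topology of pointwise convergence.

The invertible upper triangular matrices act on $\mathcal K$ by the continuous affine maps
$$(g\cdot T)(P):=g\,T(g^{-1}Pg^{-\mathrm T})\,g^{\mathrm T}.$$
By the Markov–Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Our group is solvable, so we can apply this theorem along its derived series, each time on the fixed point set of the preceding subgroup. This gives $T_0\in\mathcal K$ satisfying (1) for all invertible upper triangular $g$. In particular, $T_0$ is continuous.

Let $\delta:=\log(b/b_0)$, and let $\omega$ be a smooth, permutation invariant probability density supported in $[-\delta,\delta]^M$. Set
$$T(P):=\int T_0(e^sP)\,\omega(s)\,ds.\tag{5}$$
This preserves monotonicity and equivariance. The filter $T$ is $b$-admissible because $\varphi$ and $\psi$ are nondecreasing and homogeneous. The second regularity property follows from $T(e^rP)=\int T_0(e^sP)\,\omega(s-r)\,ds$. □

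The next lemma is the key to our lower bounds.

**Lemma 3.2.** *Let $T$ be regular and put $m_a(t):=T(tI)_{aa}$. Let $t^1,\dots,t^n\in\mathbb R_+^M$ and $P_i:=\operatorname{diag}(t_i^1,\dots,t_i^n)$. Then*
$$T(P)=\operatorname{diag}\big(m_1(t^1),\dots,m_n(t^n)\big).\tag{6}$$
*Moreover, there are $v^a=(v_1^a,\dots,v_M^a)\in(\mathbb R^n)^M$, $a=1,\dots,n$, such that*
$$\|v_i^a\|^2=\partial_im_a(t^a),\qquad\langle v^a,v^c\rangle_{t^c}=m_c(t^c)\quad\text{for }a\le c.\tag{7}$$

**Proof:** 1. Equivariance under diagonal sign matrices shows that $T(P)$ is diagonal. Let $g$ be diagonal with entry $1$ at position $a$ and entry $\lambda$ elsewhere. For large $\lambda$ we have $t_i^ag^{-2}\preceq P_i\preceq t_i^ag^2$ for all $i$. Consequently,
$$g^{-1}T(t^aI)g^{-1}\preceq T(P)\preceq g\,T(t^aI)\,g .$$
Comparing the $(a,a)$ entries gives (6).

2. By Rademacher's theorem, $P$ is a limit of points at which $T$ is differentiable. Along a subsequence, the partial derivatives with respect to the $i$-th matrix converge to linear maps $\Phi_i$ on $\mathrm{Sym}_n(\mathbb R)$. Since $T$ is monotone, each $\Phi_i$ preserves positive semi-definiteness.

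At the approximating points, differentiate (1) along $g=I+\tau A$ with $A$ upper triangular, and differentiate $T(e^s\,\cdot)$ with respect to $s_i$. Passing to the limit and using regularity and (6), we obtain
$$\sum_i\Phi_i(AP_i+P_iA^{\mathrm T})=A\,T(P)+T(P)A^{\mathrm T},\tag{8}$$
$$\Phi_i(P_i)=\operatorname{diag}\big(t_i^a\,\partial_im_a(t^a)\big)_{a=1}^n.\tag{9}$$

3. Let $E_{ac}$ denote the matrix units. With $A=E_{aa}$, equation (8) reads
$$\sum_it_i^a\,\Phi_i(E_{aa})=m_a(t^a)E_{aa}.\tag{10}$$
All summands are positive semi-definite, so each $\Phi_i(E_{aa})$ is a multiple of $E_{aa}$. By (9) the factor is $\partial_im_a(t^a)$. With $A=E_{ac}$ and $a<c$, equation (8) reads
$$\sum_it_i^c\,\Phi_i(E_{ac}+E_{ca})=m_c(t^c)(E_{ac}+E_{ca}).\tag{11}$$
Now consider the positive semi-definite matrices
$$C_i:=2^{-n}\sum_{\varepsilon\in\{\pm1\}^n}\operatorname{diag}(\varepsilon)\,\Phi_i(\varepsilon\varepsilon^{\mathrm T})\operatorname{diag}(\varepsilon).$$
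Their entries are
$$(C_i)_{aa}=\Phi_i(I)_{aa}=\partial_im_a(t^a),\qquad (C_i)_{ac}=\Phi_i(E_{ac}+E_{ca})_{ac}\quad(a\ne c).$$
Choose $v_i^1,\dots,v_i^n$ with Gram matrix $C_i$. Then (10) and (11) give (7). □

### 3.2 Optimality of Networks

**Theorem 3.3.** *Let $\varphi,\psi$ be scalar filters. Then*
$$\lim_{n\to\infty}b_n(\varphi,\psi)=\sup_nb_n(\varphi,\psi)=\inf\{b:\ b^{-1}\varphi\le m\le b\,\psi\text{ for some network function }m\}.$$
*If this value is finite, then the infimum is attained.*

**Proof:** By Proposition 2.1, every $b_n$ is at most the infimum. It therefore suffices to assume $b:=\liminf b_n<\infty$ and to construct a network function with $b^{-1}\varphi\le m\le b\psi$.

1. Fix a finite set $F\subset\mathbb R_+^M$. By Lemma 3.1, along a sequence of dimensions $n\to\infty$ there are regular $b_n'$-admissible filters with $b_n'\to b$. Apply Lemma 3.2 to a list $t^1,\dots,t^n$ which begins with $\nu:=\lfloor n/|F|\rfloor$ consecutive copies of $F$. If $t\in F$ stands at position $a$ in the $l$-th copy, write $v^{l,t}:=v^a$ and $\mu^{l,t}:=m_a(t)$. By (2),
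$$\varphi(t)/b_n'\le\mu^{l,t}\le b_n'\psi(t),$$
and by (7),
$$\|v^{l,t}-v^{l+1,t}\|_t^2=\mu^{l,t}-2\mu^{l+1,t}+\mu^{l+1,t}=\mu^{l,t}-\mu^{l+1,t}.$$
The sum over $l$ telescopes. Hence there is an $l<\nu$ with
$$\sum_{t\in F}\|v^{l,t}-v^{l+1,t}\|_t^2\le\frac{b_n'}{\nu-1}\sum_{t\in F}\psi(t).$$
For all $s,t\in F$, relation (7) also gives $\langle v^{l,s},v^{l+1,t}\rangle_t=\mu^{l+1,t}$. The norms $\|\cdot\|_t$, $t\in F$, are equivalent with constants depending only on $F$. Therefore
$$\langle v^{l+1,s},v^{l+1,t}\rangle_t=\mu^{l+1,t}+\mathcal O(\nu^{-1/2}).$$
The Gram matrices $\big(\langle v_i^{l+1,s},v_i^{l+1,t}\rangle\big)_{s,t\in F}$ are bounded. Along a subsequence they converge to positive semi-definite kernels $C_i$ on $F$ with
$$\sum_it_iC_i(s,t)=\sum_it_iC_i(t,t)\in[\,b^{-1}\varphi(t),\,b\,\psi(t)\,]\qquad\text{for all }s,t\in F.\tag{12}$$

2. Such kernels satisfy $C_i(s,t)^2\le b^2\psi(s)\psi(t)/(s_it_i)$, a bound independent of $F$. By Tychonoff's theorem and the finite intersection property, there are positive semi-definite kernels on all of $\mathbb R_+^M$ satisfying (12).

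Write $C_i(s,t)=\langle v_i^s,v_i^t\rangle$ in Hilbert spaces $H_i$, and let $\mathcal A$ be the closed affine hull of the vectors $v^s\in H$. By (12), we have $\langle v-v^t,v^t\rangle_t=0$ for every $v\in\mathcal A$. Thus $v^t$ minimizes $\|\cdot\|_t^2$ on $\mathcal A$, and the minimum lies in $[b^{-1}\varphi(t),b\psi(t)]$. In particular $0\notin\mathcal A$, and $\mathcal A$ defines the required network function. □

The case $\varphi=\psi$, $b=1$ is a Loewner theorem for arbitrary maps.

**Corollary 3.4.** *A scalar filter $\varphi$ admits, for every $n$, a monotone filter $T_n$ with $T_n(tQ)=\varphi(t)Q$ for all $t,Q$ if and only if $\varphi$ is a network function.*

No relation between the maps $T_n$ for different $n$ is assumed here. Nevertheless $\varphi$ is forced to be concave, as a minimum of linear functions, and real analytic, as a Schur complement of a linear pencil.

## 4 Stack Filters and Medians

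### 4.1 The Adversary Bound

Let $\mathcal X$ and $\mathcal Z$ be nonempty families of subsets of $\{1,\dots,M\}$ such that $X\cap Z\ne\emptyset$ for all $X\in\mathcal X$, $Z\in\mathcal Z$. No complement of a member of $\mathcal Z$ lies in $\mathcal X$, so $|\mathcal X|+|\mathcal Z|\le2^M$. We consider
$$\varphi_{\mathcal X}(t):=\max_{X\in\mathcal X}\min_{i\in X}t_i\ \le\ \psi_{\mathcal Z}(t):=\min_{Z\in\mathcal Z}\max_{i\in Z}t_i .$$
If $\mathcal Z$ consists of all sets meeting every member of $\mathcal X$, then equality holds, because $\{i:t_i\le\varphi_{\mathcal X}(t)\}\in\mathcal Z$. The functions $\varphi_{\mathcal X}$ are the *stack filters* of [28]. They include weighted medians and flat dilations, erosions, openings and closings.

Let $\operatorname{Adv}(\mathcal X,\mathcal Z)$ be the infimum of all $b$ for which there are Euclidean vectors $u_i^X$, $i\in X$, and $v_i^Z$, $i\in Z$, such that for all $X\in\mathcal X$ and $Z\in\mathcal Z$,
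$$\sum_{i\in X\cap Z}\langle u_i^X,v_i^Z\rangle=1,\qquad\sum_{i\in X}\|u_i^X\|^2\le b,\qquad\sum_{i\in Z}\|v_i^Z\|^2\le b.\tag{13}$$
This is a semi-definite program, and its optimum is attained by compactness. We define $\operatorname{Adv}_+(\mathcal X,\mathcal Z)$ in the same way, with nonnegative numbers instead of vectors and with "$\ge1$" instead of "$=1$". These quantities are the monotone forms of the general adversary bound [9, 22] and of the positive adversary bound [2, 25].

**Theorem 4.1.** *For every $n\ge2$,*
$$\operatorname{Adv}_+(\mathcal X,\mathcal Z)\le b_n(\varphi_{\mathcal X},\psi_{\mathcal Z})\le\operatorname{Adv}(\mathcal X,\mathcal Z).$$
*The upper bound is achieved by a network filter, and it is an equality if $n\ge|\mathcal X|+|\mathcal Z|$.*

**Proof:** 1. For the upper bound we adapt the span program construction of [22]. Extend a solution of (13) by zeros to vectors $u^X,v^Z$ with $M$ components, and let $\mathcal A$ be the affine hull of the $v^Z$. Every $v\in\mathcal A$ satisfies $\langle u^X,v\rangle=1$. Hence $0\notin\mathcal A$ and $\sum_{i\in X}\|v_i\|^2\ge1/b$. For all $X$ and $Z$ this gives
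$$b^{-1}\min_{i\in X}t_i\le m(t)\le\|v^Z\|_t^2\le b\max_{i\in Z}t_i .$$
Now Proposition 2.1 applies.

2. Let $n\ge|\mathcal X|+|\mathcal Z|$ and $b>b_n$, and let $T$ be regular and $b$-admissible. For $\lambda>1$ define
$$t_i^X:=\begin{cases}1&\text{if }i\in X,\\ \lambda^{-1}&\text{if }i\notin X,\end{cases}\qquad t_i^Z:=\begin{cases}1&\text{if }i\in Z,\\ \lambda&\text{if }i\notin Z.\end{cases}$$
By (2), we have $m_a(t^X)\ge1/b$ and $m_a(t^Z)\le b$ for every $a$.

Apply Lemma 3.2 to a list in which all $t^Z$ precede all $t^X$. If $t^Z$ has position $a$ and $t^X$ has position $c$, put $v^Z:=v^a$ and $u^X:=v^c/m_c(t^X)$. Then (7) gives
$$\sum_it_i^X\langle u_i^X,v_i^Z\rangle=1,\qquad\sum_it_i^X\|u_i^X\|^2\le b,\qquad\sum_it_i^Z\|v_i^Z\|^2\le b.\tag{14}$$
For $i\notin X\cap Z$ we have $t_i^X\le\lambda^{-1/2}(t_i^Xt_i^Z)^{1/2}$. By the Cauchy–Schwarz inequality, these indices contribute at most $b\lambda^{-1/2}$ in absolute value to the first sum. The vectors $u_i^X$, $i\in X$, and $v_i^Z$, $i\in Z$, stay bounded as $\lambda\to\infty$. Any limit point solves (13), so $\operatorname{Adv}\le b$.

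3. For arbitrary $n\ge2$, take $b$ and $T$ as before and apply Lemma 3.2 separately to each pair, with $t^1=t^Z$ and $t^2=t^X$. We obtain (14) with vectors that may depend on the pair. By (7), however, their lengths are
$$\|u_i^X\|=\frac{\sqrt{\partial_im_2(t^X)}}{m_2(t^X)},\qquad\|v_i^Z\|=\sqrt{\partial_im_1(t^Z)},$$
and these depend only on $X$ and only on $Z$, respectively. As in Step 2,
$$\sum_{i\in X\cap Z}\|u_i^X\|\,\|v_i^Z\|\ge1-b\lambda^{-1/2}.$$
Letting $\lambda\to\infty$ along a subsequence shows $\operatorname{Adv}_+\le b$. □

**Remark 4.2. (Quantum query complexity)**
Let $f:D\to\{0,1\}$, $D\subseteq\{0,1\}^d$, be nonconstant. Use the $M=2d$ indices $(i,0)$ and $(i,1)$. Associate the set $X=\{(i,x_i):i\le d\}$ with each $x\in f^{-1}(1)$, and the set $Z=\{(i,1-y_i):i\le d\}$ with each $y\in f^{-1}(0)$. Then (13) is exactly the dual program for the general adversary bound of $f$ in [22]. Its value equals the bounded-error quantum query complexity of $f$ up to absolute constant factors [9, 23]. By Theorem 4.1, the same is true of $b_n(\varphi_{\mathcal X},\psi_{\mathcal Z})$ for $n\ge|D|$.

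### 4.2 Medians and Rank-Order Filters

For rank-order filters the two bounds of Theorem 4.1 coincide, so the distortion does not depend on the dimension.

**Theorem 4.3.** *For all $n\ge2$ and $1\le k\le M$,*
$$b_n(t_{(k)})=\sqrt{k(M+1-k)},$$
*and this value is attained by $\sqrt{k/(M+1-k)}\;R_k$. In particular, the maximum and the minimum have distortion $\sqrt M$. For odd $M$, the median has distortion $(M+1)/2$.*

**Proof:** With $p=k-1$ and $q=M-k$, inequality (4) becomes $t_{(k)}/k\le\rho_k(t)\le(M+1-k)\,t_{(k)}$. Rescaling gives the upper bound.

For the lower bound, let $\mathcal X$ consist of the sets of size $k$ and $\mathcal Z$ of the sets of size $M+1-k$. Then $\varphi_{\mathcal X}=\psi_{\mathcal Z}=t_{(k)}$. The rule $Z=X^c\cup\{i\}$ is a bijection between the pairs $(X,i)$ with $i\in X$ and the pairs $(Z,i)$ with $i\in Z$. Their number is
$$J=k|\mathcal X|=(M+1-k)|\mathcal Z|.$$
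For corresponding pairs we have $X\cap Z=\{i\}$. Hence any feasible solution for $\operatorname{Adv}_+$ satisfies $u_i^Xv_i^Z\ge1$. Summation and the Cauchy–Schwarz inequality give $J\le b\sqrt{|\mathcal X||\mathcal Z|}$, that is, $b\ge\sqrt{k(M+1-k)}$. Theorem 4.1 completes the proof. □

**Corollary 4.4.** *Let $n\ge2$, let $M\ge3$ be odd, and let $\|\cdot\|$ be any norm on $\mathrm{Sym}_n(\mathbb R)$. Suppose that $\hat X(P)$ minimizes $\sum_i\|X-P_i\|$, and that a monotone filter $T$ satisfies $b^{-1}\hat X(P)\preceq T(P)\preceq b\hat X(P)$ for all $P$ of the form $tQ$. Then $b\ge(M+1)/2$. In particular, $\hat X$ is not monotone on $\mathbb P_n^M$.*

**Proof:** Let $k=(M+1)/2$. Pairing $t_{(l)}$ with $t_{(M+1-l)}$ gives
$$\sum_i\|X-t_iQ\|\ge\|X-t_{(k)}Q\|+\sum_{l<k}\big(t_{(l)}-t_{(M+1-l)}\big)\|Q\|,$$
with equality at $X=t_{(k)}Q$. Thus $\hat X(tQ)=t_{(k)}Q$, and Theorem 4.3 applies. If $\hat X$ were monotone, then $P_i\succeq\alpha I$ for all $i$ would imply $\hat X(P)\succeq\alpha I$. So $\hat X$ would be a monotone filter with $b=1$. □

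### 4.3 Resistance to Outliers

A weaker goal than imitating the median is to limit the effect of impulse noise. For $1\le j<M/2$, the *bias* $B_j(T)$ is the infimum of all $b$ such that
$$b^{-1}Q\preceq T(P)\preceq bQ\quad\text{whenever at least }M-j\text{ of the }P_i\text{ equal }Q .$$
For monotone $T$, this condition is equivalent to $b$-admissibility for $(t_{(M-j)},t_{(j+1)})$. In one direction, enclose the outliers between multiples of $Q$. In the other, replace $t_i$ by $\max\{t_i,t_{(j+1)}\}$ or by $\min\{t_i,t_{(M-j)}\}$.

The pair $(t_{(M-j)},t_{(j+1)})$ equals $(\varphi_{\mathcal X_j},\psi_{\mathcal X_j})$, where $\mathcal X_j$ is the family of all sets of size $M-j$.

**Theorem 4.5.** *Let $1\le j<M/2$.*

i) *If $n\ge2\binom Mj$, then every monotone filter satisfies*
$$B_j(T)\ge\frac{M+1}{M+1-2j}.$$

ii) *For every $n$, there is a network filter whose bias is at most this value. For odd $M$, the single filter $R_{(M+1)/2}$ has this bias bound for all $j$ simultaneously.*

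**Proof:** Lemma A.1 shows that $\operatorname{Adv}(\mathcal X_j,\mathcal X_j)=(M+1)/(M+1-2j)$. Theorem 4.1 then gives i) and the first part of ii). The second part is (4) with $k=(M+1)/2$ and $p=q=j$. □

The recursion for $R_{(M+1)/2}$ involves exponentially many subsets. A simpler filter is the *S-divergence mean* $S(P)$ of [7, 26], defined as the solution $X\in\mathbb P_n$ of
$$\sum_{i=1}^M(X+P_i)^{-1}=\frac M2X^{-1}.$$
This is the equation $\sum_ih(X^{-1/2}P_iX^{-1/2})=0$ for $h(x)=2(x-1)/(x+1)$. By [20, Theorem 1.1], for any operator monotone $h$ with $h(1)=0$ and $h'(1)=1$, the latter equation has a unique solution, and this solution is monotone in $P$. Uniqueness shows that $S$ is congruence equivariant.

We have $S(tQ)=\mu Q$, where $\sum_i\mu/(\mu+t_i)=M/2$. If $t_{(j+1)}=1$, then $(M-j)\mu/(\mu+1)\le M/2$, so $\mu\le M/(M-2j)$. Inverting all $t_i$ gives the corresponding lower bound. Hence
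$$B_j(S)\le\frac{M}{M-2j}.\tag{15}$$
Among equivariant filters this is asymptotically best possible, already for the matrix sizes that occur in image processing.

**Theorem 4.6.** *Fix $n\ge2$ and $0<\epsilon<1/2$. For each $M$, let $T_M:\mathbb P_n^M\to\mathbb P_n$ be monotone and congruence equivariant. Then*
$$\liminf_{M\to\infty}B_{\lfloor\epsilon M\rfloor}(T_M)\ge\frac1{1-2\epsilon},$$
*with equality for the S-divergence mean.*

We prove this in the appendix.

## 5 Conclusions

We have determined the cost of requiring a matrix median to preserve the Loewner order. For odd $M$ it is the factor $(M+1)/2$ in every dimension $n\ge2$. For general scalar filters, networks are optimal among extensions that work in all dimensions. For stack filters in large dimension, the cost is an adversary bound.

Two questions remain open. For a general stack filter and small $n$, we only know that the distortion lies between $\operatorname{Adv}_+$ and $\operatorname{Adv}$. In particular, we do not know whether equivariance can be dropped from Theorem 4.6. Furthermore, our bounds concern the worst case over all positive definite inputs, and it would be useful to know how they change when the condition numbers are bounded.

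## A Appendix

**Lemma A.1.** *For $1\le j<M/2$ we have $\operatorname{Adv}(\mathcal X_j,\mathcal X_j)=(M+1)/(M+1-2j)$.*

**Proof:** 1. Put $L:=M-j$, and index the vectors in (13) by the complements $A=X^c$ and $B=Z^c$, which have size $j$. Let $K$ be the matrix
$$K(A,B):=\frac1{M-|A\cup B|}$$
indexed by the $j$-subsets of $\{1,\dots,M-1\}$. Writing $\|\cdot\|_*$ for the nuclear norm, we claim that
$$\operatorname{Adv}(\mathcal X_j,\mathcal X_j)=L\,\|K\|_*\Big/\binom{M-1}j.\tag{16}$$

Given a solution of (13), replace $u_i^A$ by $(M!)^{-1/2}\bigoplus_\pi u_{\pi(i)}^{\pi(A)}$, where $\pi$ runs over all permutations, and do the same with $v_i^B$. The result is a solution whose inner products are permutation invariant. Hence all squared lengths are at most $b/L$, and $\langle u_i^A,v_i^B\rangle=1/(M-|A\cup B|)$ for $i\notin A\cup B$. Taking $i=M$ gives a factorization $K=U^{\mathrm T}V$, so that
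$$\|K\|_*\le\|U\|_{\mathcal F}\|V\|_{\mathcal F}\le\binom{M-1}j\frac bL .$$

Conversely, $|K|$ has constant diagonal by symmetry. The columns of $U=|K|^{1/2}$ and $V=\operatorname{sgn}(K)|K|^{1/2}$ therefore have squared length $\|K\|_*/\binom{M-1}j$. Using this factorization on $\{1,\dots,M\}\setminus\{i\}$ for each $i$ gives a solution of (13). This proves (16).

2. We use the standard decomposition of functions on the $j$-subsets of an $(M-1)$-set, valid for $2j\le M-1$, see [8]. A permutation invariant matrix acts as a scalar $\lambda_l$ on each of $j+1$ mutually orthogonal subspaces, $l=0,\dots,j$, which together span the whole space. The $l$-th subspace has dimension
$$\binom{M-1}l-\binom{M-1}{l-1}=\frac{M-2l}M\binom Ml$$
and contains $f_l(B):=\prod_{r=1}^l\big(1_B(2r-1)-1_B(2r)\big)$.

Evaluate $Kf_l$ at a set $A$ which contains $1,3,\dots,2l-1$ and none of $2,4,\dots,2l$. A set $B$ with $f_l(B)\neq0$ takes the even element from $a$ of these $l$ pairs. It also exchanges $d$ of the other $j-l$ elements of $A$ for $d$ of the remaining $L-1-l$ elements. Thus
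$$\lambda_l=\sum_{d=0}^{j-l}\binom{j-l}d\binom{L-1-l}d\sum_{a=0}^l\binom la\frac{(-1)^a}{L-d-a}.$$
By partial fractions, the inner sum equals $(-1)^l\,l!\,(L-d-l-1)!/(L-d)!$. Vandermonde's identity then gives
$$\lambda_l=\frac{(-1)^l}{L\binom{L-1}l}\sum_{d=0}^{j-l}\binom{j-l}d\binom Ld=\frac{(-1)^l\binom{M-l}{j-l}}{L\binom{L-1}l}.$$

3. Insert this into (16), and use $\binom Ml\binom{M-l}{j-l}=\binom Mj\binom jl$ and $\binom{M-1}j=\frac LM\binom Mj$. We obtain
$$\operatorname{Adv}(\mathcal X_j,\mathcal X_j)=\frac1L\sum_{l=0}^j(M-2l)\,r_l,\qquad r_l:=\binom jl\Big/\binom{L-1}l .$$
Set $G_l:=(L-l)(M+1-2l)\,r_l$ for $l\le j$, and $G_{j+1}:=0$. Then $G_{l+1}=(j-l)(M-1-2l)\,r_l$, and consequently
$$G_l-G_{l+1}=(M+1-2j)(M-2l)\,r_l .$$
The sum telescopes, and $G_0=L(M+1)$ gives the assertion. □

**Proof of Theorem 4.6:** In view of (15), only the lower bound has to be shown. Let $j=\lfloor\epsilon M\rfloor$, and suppose that $B_j(T_M)<b$ for infinitely many $M$.

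1. Fix such an $M$. Average $T_M$ over all permutations of its arguments and smooth it by (5) with small $\delta$. We obtain a symmetric, regular, congruence equivariant filter $T$ with $B_j(T)\le b$. Orthogonal equivariance gives $T(tI)=m(t)I$, where $m$ is a smooth symmetric scalar filter.

For $\sigma<1<\tau$ and $0\le p,q\le j$, let $\ell(p,q)$ be the value of $\log m$ at a point with $p$ entries $\tau$, $q$ entries $\sigma$ and all other entries $1$. Then $|\ell(p,q)|\le\log b$. Let $f$ denote $m$ as a function of one of the entries equal to $1$, with the others fixed. Euler's identity reads
$$\tau\partial_\tau\ell+\sigma\partial_\sigma\ell+(M-p-q)\frac{f'(1)}{f(1)}=1 .$$
The first two terms are nonnegative. Each has mean at most $(2\log b)/R$ over the square $(\log\tau,-\log\sigma)\in[R,2R]^2$. There are only finitely many pairs $(p,q)$. For large $R$ we can therefore choose $\tau$ and $\sigma$ such that, for all of them, $f'(1)>0$ and
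$$\frac{f(1)}{f'(1)}\Big(\frac1{\tau-1}+\frac1{1-\sigma}\Big)\le\Big(1+\frac1M\Big)(M-p-q).\tag{17}$$

2. By (6) and orthogonal equivariance, $f(P_1)=T(P_1,t_2I,\dots,t_MI)$, where $t_2,\dots,t_M$ are the fixed entries. Hence $f$ is matrix monotone of order two. By Löwner's criterion [15], its $2\times2$ matrices of divided differences are positive semi-definite, so
$$(f(x)-f(1))^2\le f'(1)f'(x)(x-1)^2 .$$
This says that the function
$$x\mapsto\frac{f'(1)}{f(x)-f(1)}-\frac1{x-1},$$
which extends continuously to $x=1$, is nonincreasing.

For $p,q<j$, put $U:=\ell(p+1,q)-\ell(p,q)>0$ and $V:=\ell(p,q)-\ell(p,q+1)>0$. Comparing the values of the above function at $\sigma$ and $\tau$ and using (17), we get
$$\frac1{e^U-1}+\frac1{1-e^{-V}}\le\Big(1+\frac1M\Big)(M-p-q).$$
The left-hand side equals $\frac12\coth\frac U2+\frac12\coth\frac V2$, which is at least $\frac1U+\frac1V$. By the Cauchy–Schwarz inequality, for all $\alpha,\beta\ge0$,
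$$\alpha^2U+\beta^2V\ge\frac{(\alpha+\beta)^2}{(1+1/M)(M-p-q)}.\tag{18}$$

3. The step functions $(x,y)\mapsto\ell(\lfloor Mx\rfloor,\lfloor My\rfloor)$ on $(0,\epsilon)^2$ are bounded by $\log b$ in absolute value. Along a subsequence $M\to\infty$, they converge weak-$*$ to a function $\ell_\infty$ with the same bound.

Take $\alpha=1-2x$ and $\beta=1-2y$ in (18), multiply by $M$, and integrate against a nonnegative test function. Moving the difference quotients onto the smooth factors and passing to the limit gives
$$(1-2x)^2\partial_x\ell_\infty-(1-2y)^2\partial_y\ell_\infty\ge2(1-2x)+2(1-2y)$$
in the sense of distributions. Put $\xi:=1/(1-2x)$, $\eta:=1/(1-2y)$ and $\Lambda:=1/(1-2\epsilon)$. The inequality becomes
$$(\partial_\xi-\partial_\eta)\,w\ge0\quad\text{on }(1,\Lambda)^2,\qquad w:=\ell_\infty-\log(\xi/\eta).$$
Hence every mollification of $w$ is nondecreasing in the direction $(1,-1)$. Near the corner $(1,\Lambda)$ we have $w\ge\log\Lambda-\log b-o(1)$. Near the opposite corner $(\Lambda,1)$ we have $w\le\log b-\log\Lambda+o(1)$. It follows that $b\ge\Lambda$. □
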